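\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\QL}{\mathit{QL}}

\title{Geo-Indistinguishability at Optimal Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that protects a location by adding noise has only finitely many random bits with which to draw it. The Planar Laplace mechanism of Andr\'es, Bordenabe, Chatzikokolakis and Palamidessi compensates for finite precision with extra noise, and its guarantee is proved for an idealized sampler. In this paper we determine how much precision $\eps$-geo-indistinguishability requires.

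Consider a square of side $D$ on a grid of unit $u$, and ask for an expected error within a factor $1+\eta$ of that of the continuous planar Laplacian. We show that
\[
\log_2\frac{\eps^2D^3}{u}+\frac53\log_2\frac1\eta\pm O(1)
\]
random bits are necessary and sufficient in the worst case, whenever $\eps D\ge100$ and $\max\{\eps u,1/(\eps D)\}\le\eta\le1$. The lower bound holds for every mechanism. The upper bound is attained by a mechanism that runs in strict polynomial time, keeps the privacy parameter exactly, and also handles $\eta=0$.

Both bounds rest on a sharp result about discretization. The least relative cost of reporting on a lattice of step $s$ is of order $(\eps s)^3$, whereas rounding the planar Laplacian costs order $(\eps s)^2$.
\end{abstract}

\section{Introduction}

Location-based services need to know roughly where their users are, but rarely need to know exactly. Geo-indistinguishability, introduced by Andr\'es et al.~\cite{ABCP}, turns this gap into a formal guarantee. The user reports a random point, and moving the true location by a distance $r$ may change the probability of a report by a factor of at most $e^{\eps r}$. On the continuous plane this is achieved by adding planar Laplace noise, at an expected error of $2/\eps$.

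As a running example, consider an application that serves a region of side $D$ and stores coordinates as multiples of a unit $u$, say $100$ km and $1$ m. It must answer within a fixed time, so it reads at most some number $b$ of random bits. All its probabilities are then multiples of $2^{-b}$. The privacy constraint bounds the \emph{ratios} of these probabilities, however small they are, so it does not survive careless rounding. How large must $b$ be if the user is to keep the full guarantee and nearly the same quality of service?

The main theorems of~\cite{ABCP} give a sufficient relation between precision, range and added noise for one particular sampler. We find the best relation that any sampler can achieve:
\begin{quote}
With $b$ random bits, the least relative increase in expected error has order $\big(\eps^2D^3/(u\,2^b)\big)^{3/5}$, as long as this quantity lies between $\eps u+1/(\eps D)$ and $1$, up to constant factors.
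\end{quote}
The exponent results from two opposing costs. Every point whose report carries information must keep a minimum probability throughout the region, even when the user is far from it. This favors having few possible reports. On the other hand, a mechanism with few possible reports cannot closely imitate the planar Laplacian. Most of our work goes into determining this second cost.

\paragraph{Contribution}
\begin{itemize}
\item We give a discretization of the planar Laplacian that is $\eps$-geo-indistinguishable for all real inputs and at all distances, and whose cost is cubic in the lattice step.
\item We turn it into an algorithm with a fixed number of random bits and strict polynomial running time, with no loss in $\eps$.
\item We prove that no choice of reported points and probabilities beats the cubic cost.
\item We deduce that the algorithm uses the optimal number of bits, up to an additive constant, in the range stated above.
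\end{itemize}

\paragraph{Road Map}
Section~\ref{sec:existing} reviews earlier treatments of finite precision, and Section~\ref{sec:def} states the main result. Section~\ref{sec:mech} builds the mechanism and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:comp} compares the mechanism with the alternatives, and Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and open questions. The proofs are in the appendix.

\section{Existing Approaches to Finite Precision}\label{sec:existing}

\paragraph{Compensating with more noise}
The mechanism of~\cite{ABCP} draws a radius and an angle, rounds the resulting point to the grid, and truncates it to the area of interest. Let $\delta_\theta$ be the precision of the angle, $r_{\max}$ the diameter of the area, and $q=u/(r_{\max}\delta_\theta)$. Theorems 4.1 and 4.2 of that paper give $\eps$-geo-indistinguishability when the noise is drawn with a parameter $\eps'$ such that $q>2e^{\eps'u}$ and
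\[
\eps'+\frac1u\ln\frac{q+2e^{\eps'u}}{q-2e^{\eps'u}}\le\eps .
\]
Thus $\eps'<\eps$ at every finite precision. Mironov~\cite{Mironov} and Gazeau et al.~\cite{GMP} also pay for rounding errors with a weaker parameter or with more noise.

The analysis in~\cite{ABCP} assumes that each polar cell is drawn with its exact Laplacian mass. A sampler with boundedly many bits does not meet this assumption. For instance, if the radius is obtained by inverting its distribution function at a multiple of $2^{-53}$ in $[0,1)$, it never exceeds $41/\eps'$. On a larger area, some reports then rule out some locations entirely.

\paragraph{Exact sampling}
Rounding errors can be avoided by exact samplers~\cite{CKS,KP}. In the plane the natural targets are the rounded planar Laplacian and the planar geometric mechanism of Chatzikokolakis et al.~\cite{CEP}. Exact sampling keeps $\eps$, but puts no worst-case bound on the time or on the number of bits.

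\paragraph{Mixing with a uniform report}
The closest work to ours is that of Balcer and Vadhan~\cite{BV}, who obtain pure differential privacy in strict polynomial time. They sample approximately, and hide the approximation error by returning a uniformly random output with small probability. The last step of our construction is their idea. It leaves open which distribution should be approximated, on how many outputs, and whether another method could use fewer bits.

\section{Geo-Indistinguishability with Bounded Precision}\label{sec:def}

\paragraph{Probabilistic model}
A mechanism $K$ maps each possible location $x$ to a distribution $K(x)$ on $\R^2$. Following~\cite{ABCP}, it is \emph{$\eps$-geo-indistinguishable} if
\[
K(x)(Z)\le e^{\eps|x-x'|}K(x')(Z)
\]
for all locations $x,x'$ and measurable sets $Z$, where $|\cdot|$ is the Euclidean norm. Its \emph{quality loss} is
\[
\QL(K)=\sup_x\ \mathbb{E}_{z\sim K(x)}|x-z| .
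\]
This is the service quality loss used in~\cite{ABCP}, taken at the worst prior. The continuous planar Laplacian, with density $\frac{\eps^2}{2\pi}e^{-\eps|x-z|}$, has loss $2/\eps$.

Unless stated otherwise, the possible locations are
\[
\cala=\{0,u,\dots,(n-1)u\}^2,\qquad D=nu,\qquad \eps u\le1,\qquad \eps D\ge100 .
\]
The letters $c$ and $C$ denote positive absolute constants, which may change between statements. All constants hidden in $O(\cdot)$ are also absolute.

\subsection{Definition}

\begin{definition}[required precision]
A \emph{$b$-bit mechanism} computes its report as a deterministic function of the location and of $b$ independent fair bits. For $0\le\eta\le1$, let $b^*(\eta)$ be the least $b$ for which some $b$-bit mechanism on $\cala$ is $\eps$-geo-indistinguishable and has loss at most $(1+\eta)\,2/\eps$.
\end{definition}

The definition places no restriction on the arithmetic, the running time or the reported points.

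\subsection{Characterization}

For $t>0$ put
\[
B(t)=\log_2\frac{\eps^2D^3}{u}+\frac53\log_2\frac1t .
\]

\begin{theorem}\label{thm:main}
For every $0\le\eta\le1$,
\[
B\Big(\eta+\eps u+\frac1{\eps D}\Big)-C\ \le\ b^*(\eta)\ \le\ B\big(\eta+(\eps u)^3\big)+C .
\]
In particular, $b^*(\eta)=B(\eta)\pm O(1)$ whenever $\eta\ge\max\{\eps u,1/(\eps D)\}$.
\end{theorem}

The upper bound is Theorem~\ref{thm:upper}. The lower bound follows from Theorems~\ref{thm:many} and~\ref{thm:few}. For any fixed $\eta>0$, the bounds match once the grid is fine and the region is large compared with the noise scale $1/\eps$.

\section{A Mechanism with Optimal Precision}\label{sec:mech}

The construction has three steps.
\begin{enumerate}[(a)]
\item We define a mechanism that reports on a lattice $s\Z^2$, possibly much coarser than the grid.
\item We truncate its reports to the area of interest.
\item We draw from the result with a fixed number of bits.
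\end{enumerate}

\subsection{Discretization}

We would like to report $z\in s\Z^2$ with probability proportional to $e^{-\eps|x-z|}$. When $x$ is off the lattice, however, the normalizing factor depends on $x$, and there is no privacy budget left to pay for this. We therefore flatten the peak of the Laplacian over a few lattice cells. This makes the normalizing factor vary less, and it frees some budget near the peak, which we spend on cancelling the remaining variation.

Fix a $C^4$ piecewise polynomial $h:[0,\infty)\to\R$, with rational coefficients and breakpoints, such that $0\le h'\le1$, $h$ is constant on $[0,\frac12]$, and $h(t)=t$ for $t\ge1$. Let $\kappa\ge3$ be an integer constant, let $R=\kappa s$, and define
\[
\rho(y)=R\,h\Big(\frac{|y|}{R}\Big),\qquad
P(y)=\sum_{z\in s\Z^2}e^{-\eps\rho(y-z)},\qquad
T(y)=\Big(1-\frac{|y_1|}{s}\Big)_+\Big(1-\frac{|y_2|}{s}\Big)_+ .
\]
The \emph{blunted Laplacian} is
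\begin{equation}\label{eq:Ks}
K_s(x)(z)=\frac{f(x-z)}{P(0)},\qquad f(y)=e^{-\eps\rho(y)}+\big(P(0)-P(y)\big)T(y).
\end{equation}
At all but a constant number of lattice points, $f(x-z)$ is exactly $e^{-\eps|x-z|}$.

\begin{theorem}\label{thm:disc}
There is an absolute constant $\kappa$ such that, for $\eps s\le1/\kappa$, $K_s$ is an $\eps$-geo-indistinguishable mechanism on the whole of $\R^2$, and
\[
\QL(K_s)\le\big(1+C(\eps s)^3\big)\,2/\eps .
\]
\end{theorem}

When $\eta$ is so small that the lattice would have to be finer than the grid, we use the planar geometric mechanism of~\cite{CEP} instead. It is given by $K_{\mathrm{geo}}(x)(z)\propto e^{-\eps|x-z|}$ for $x,z\in u\Z^2$. Its normalizing factor does not depend on $x$, so it is $\eps$-geo-indistinguishable. It also leaves a margin that will pay for the sampling.

\begin{proposition}\label{prop:geo}
$\QL(K_{\mathrm{geo}})\le\big(1-c(\eps u)^3\big)\,2/\eps$.
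\end{proposition}

\subsection{Truncation}

We clamp each coordinate of the report to $[0,(n-1)u]$. This is a post-processing step, so it preserves privacy, and it never increases the distance to a point of $\cala$. At most $(D/s+2)^2$ possible reports remain. If $s$ is a multiple of $u$, they all lie in $\cala$.

\subsection{Drawing a random point}

Let $K'$ be an $\eps$-geo-indistinguishable mechanism on $\cala$ with possible reports $z_1,\dots,z_M\in\cala$, listed in lexicographic order. Put $m=2+\lceil4/(\eps u)\rceil$, and suppose that $N=2^b-mM\ge0$. Let $t_i(x)$ be integers, computed deterministically from $x$ and $i$, such that
\begin{equation}\label{eq:thr}
t_0(x)=0,\qquad t_M(x)=2^b,\qquad
\big|t_i(x)-mi-N\,K'(x)(\{z_1,\dots,z_i\})\big|\le1 .
\end{equation}
Since $m>2$, they increase strictly with $i$. We draw $\omega$ uniformly from $\{0,\dots,2^b-1\}$ and report the point $z_i$ for which $t_{i-1}(x)\le\omega<t_i(x)$. The term $mi$ implements the uniform mixing of~\cite{BV}.

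\begin{proposition}\label{prop:draw}
This $b$-bit mechanism is $\eps$-geo-indistinguishable, and its loss is at most $\QL(K')+2mMD/2^b$.
\end{proposition}

Figure~\ref{fig:alg} assembles the steps. It uses a sufficiently small rational constant $c_1>0$ and a sufficiently large integer constant $C_1$.

\begin{figure}[ht]
\centering
\begin{tabular}{l}
\hline
\textbf{Input:} location $x\in\cala$; parameters $\eps,u,n,\eta$\\
\textbf{Output:} a report in $\cala$\\
\hline
1. \textbf{if} $\eps u\le c_1\eta^{1/3}$: let $s$ be the largest multiple of $u$ with $\eps s\le c_1\eta^{1/3}$,\\
\qquad\qquad and let $K'$ be the truncation of $K_s$\\
\quad\ \textbf{else}: let $s=u$, and let $K'$ be the truncation of $K_{\mathrm{geo}}$\\
2. $b\gets\lceil B(\eta+(\eps u)^3)\rceil+C_1$\\
3. read $b$ fair bits as an integer $\omega$\\
4. find $i$ with $t_{i-1}(x)\le\omega<t_i(x)$ by binary search\\
5. \textbf{return} $z_i$\\
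\hline
\end{tabular}
\caption{The complete mechanism.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
For $0\le\eta\le1$, the mechanism of Figure~\ref{fig:alg} is $\eps$-geo-indistinguishable, has loss at most $(1+\eta)\,2/\eps$, and uses $B(\eta+(\eps u)^3)+O(1)$ bits. For rational parameters, its worst-case running time is polynomial in the bit length of its input.
\end{theorem}

\paragraph{A note on other sets of locations}
For $\eta>0$ the grid structure is not needed. Indeed, $K_s$ is defined on the whole plane, and Proposition~\ref{prop:draw} only uses that distinct locations are at least $u$ apart. Hence $B(\eta)+O(1)$ bits suffice for any $u$-separated set of locations in the square, with reports in the square. This includes any subset of a rectangular grid with smaller unit $u$, as in~\cite{ABCP}.

\section{The Limits of Finite Precision}\label{sec:lower}

In this section $K$ is an arbitrary $\eps$-geo-indistinguishable mechanism on $\cala$, with finitely many possible reports and loss at most $(1+\eta)\,2/\eps$, where $0\le\eta\le1$. Call a report $z$ \emph{informative} if $K(x)(z)$ is not constant in $x$. Let $M$ be the number of informative reports, and put
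\[
\tau=\eta+\eps u+\frac1{\eps D}.
\]

\subsection{Accuracy requires many reports}

\begin{theorem}\label{thm:many}
$M\ge c\,(\eps D)^2\,\tau^{-2/3}$.
\end{theorem}

The intuition is that a nearly optimal loss forces the functions $x\mapsto K(x)(z)$ to resemble Laplacians, with a sharp peak at $z$. These functions add up to $1$, and a small number of sharp peaks cannot add up to a constant. The difficulty is that many distant reports could cancel a peak together, each through a slight dependence on direction. The proof bounds this effect for every arrangement of the reports.

It follows that the rate in Theorem~\ref{thm:disc} is the best possible.

\begin{corollary}\label{cor:cubic}
If $\eps s\le1$, every $\eps$-geo-indistinguishable mechanism on $\R^2$ with reports in $s\Z^2$ has loss at least $\big(1+c(\eps s)^3\big)\,2/\eps$.
\end{corollary}

\subsection{Bounded precision allows few reports}

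A multiple of $2^{-b}$ can change between neighboring locations only if it is at least of order $2^{-b}/(\eps u)$. An informative report therefore has at least this probability from every location, and each such report adds to the loss.

\begin{theorem}\label{thm:few}
If $K$ is a $b$-bit mechanism, then $M\le C\,\tau\,2^b\,u/D$.
\end{theorem}

The two theorems together give $2^b\ge c\,\eps^2D^3/(u\,\tau^{5/3})$, which is the lower bound in Theorem~\ref{thm:main}.

\section{Comparison with Other Methods}\label{sec:comp}

Unlike the guarantee of~\cite{ABCP}, Theorem~\ref{thm:upper} accounts for every bit of the sampler and needs no auxiliary parameter $\eps'<\eps$. We now compare it with what can be obtained by combining the later techniques of Section~\ref{sec:existing}.

\paragraph{Rounding the planar Laplacian}
Suppose that we add exact planar Laplace noise $X$ and round to $s\Z^2$. For a location uniform in a lattice cell, the rounding error $U$ is uniform in $[-s/2,s/2]^2$ and independent of $X$. By rotational symmetry and the identity $\mathbb{E}|X|^{-1}=\eps$, we have $\mathbb{E}|X+y|=2/\eps+\eps|y|^2/4+o(|y|^2)$. Since $\mathbb{E}|U|^2=s^2/6$, the relative excess loss is at least $(\frac1{48}-o(1))(\eps s)^2$ as $\eps s\to0$. This route needs $\eps s=O(\eta^{1/2})$, and Proposition~\ref{prop:draw} then gives at best the coefficient $2$ in place of $5/3$.

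\paragraph{Reporting on the full grid}
Another option is to apply the mixing of~\cite{BV} to the planar geometric mechanism. For $\eta=O((\eps u)^3)$ this is what we do, and in that range our contribution is only the analysis of its loss and running time. In the range where Theorem~\ref{thm:main} is tight, it is provably wasteful. By Theorem~\ref{thm:few}, any mechanism for which all points of $\cala$ are informative reports needs at least
\[
B(\tau)+\frac23\log_2\frac{\tau}{(\eps u)^3}-O(1)\ \ge\ b^*(\eta)+\frac43\log_2\frac1{\eps u}-O(1)
\]
bits.

These comparisons are asymptotic. We have not optimized the constants, and we make no claim about practical running times.

\section{Related Work}\label{sec:related}

The planar Laplacian is known to be optimal among mechanisms that add location-independent noise~\cite{KHP,EG}. Theorem~\ref{thm:many} measures how closely its loss can be approached with finitely many reports, by mechanisms that need not be additive. For a fixed prior, optimal mechanisms can be computed by linear programming~\cite{BCP}, and Qiu~\cite{Qiu} extends such solutions to fine domains by interpolation. These works optimize over real-valued probabilities.

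Canonne et al.~\cite{CSV} initiated the study of the randomness complexity of differential privacy, which was continued in~\cite{KP,GKKM}. That work mainly concerns the expected number of bits needed to answer many queries. We consider a single location and the worst-case number of bits, which is the quantity that a fixed running time constrains.

Our lower bound adapts classical tools: the Lipschitz extension of McShane~\cite{McShane}, the use of bump functions to bound the error of quadrature rules from below~\cite{Bakhvalov}, the Calder\'on--Zygmund decomposition~\cite{CZ}, and the Fourier argument behind velocity averaging~\cite{GLPS}. The forms we need are proved in the appendix.

\section{Conclusion and Future Work}\label{sec:concl}

We have determined, up to an additive constant, how many random bits geo-indistinguishability needs in order to come within a factor $1+\eta$ of the planar Laplacian, and we have given a polynomial-time mechanism that attains this number. The result is tight for $\eta\ge\max\{\eps u,1/(\eps D)\}$. For smaller $\eta$, including $\eta=0$, both bounds hold but they do not match in general. Closing this gap is open, as is extending the result to traces of several locations.

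\appendix

\section{Proofs for Section~\ref{sec:mech}}

In both appendices we rescale distances so that $\eps=1$. Thus $u\le1$ and $D\ge100$. We write $X\lesssim X'$ for $X\le CX'$, and $\hat\varphi(\xi)=\int\varphi(y)e^{-i\xi\cdot y}\,dy$.

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We have $R=\kappa s\le1$. Until $\kappa$ is fixed below, the implied constants do not depend on it.

The function $\rho$ is $1$-Lipschitz and $C^4$. It satisfies $|y|\le\rho(y)\le\max(R,|y|)$, and $|\partial^\alpha\rho(y)|\lesssim\max(R,|y|)^{1-|\alpha|}$ for $1\le|\alpha|\le4$. Let $\varphi$ be $e^{-\rho}$ or $\rho e^{-\rho}$. The fourth derivatives of $\varphi$ are
\[
O\Big(\big(1+\max(R,|y|)^{-3}\big)(1+|y|)e^{-|y|}\Big),
\]
so they have $L^1$ norm $O(1/R)$. Hence $|\hat\varphi(\xi)|\lesssim R^{-1}|\xi|^{-4}$. By Poisson summation,
\[
\sum_{z\in s\Z^2}\varphi(y-z)=s^{-2}\sum_{k\in(2\pi/s)\Z^2}\hat\varphi(k)e^{ik\cdot y}.
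\]
Since $\sum_{j\in\Z^2\setminus\{0\}}|j|^{-3}<\infty$, we may differentiate term by term, and we obtain
\begin{equation}\label{eq:poisson}
\sum_z\varphi(y-z)=s^{-2}\int\varphi+O(s/\kappa),\qquad
\Big|\nabla\sum_z\varphi(y-z)\Big|\lesssim1/\kappa .
\end{equation}

\emph{Privacy.} We have $0\le T\le1$ and $|\nabla T|\le\sqrt2/s$. By~\eqref{eq:poisson}, the correction $(P(0)-P)T$ is $O(s/\kappa)$ and its gradient is $O(1/\kappa)$. Fix $\kappa\ge3$ so that both are at most $1/10$ in absolute value. The support of $T$ lies in the disc of radius $R/2$, where $e^{-\rho}$ is a constant in $[1/e,1]$. On that support, therefore, $|\nabla f|\le1/10<1/e-1/10\le f$. Elsewhere $f=e^{-\rho}$. Thus $f$ is positive and locally Lipschitz, with $|\nabla f|\le f$ almost everywhere, and so $\ln f$ is $1$-Lipschitz.

The function $P$ is periodic and $\sum_zT(x-z)=1$. Hence $\sum_zf(x-z)=P(x)+(P(0)-P(x))=P(0)$ for every $x$. So~\eqref{eq:Ks} defines a mechanism, and it is $1$-geo-indistinguishable.

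\emph{Loss.} Replacing $\rho(y)$ by $|y|$ changes $\varphi$ by $O(s)$ on a set of area $O(s^2)$. Hence $\int e^{-\rho}=2\pi+O(s^3)$ and $\int\rho e^{-\rho}=4\pi+O(s^3)$. The correction contributes $O(s^2)$ to $\sum_z|x-z|f(x-z)$. Using~\eqref{eq:poisson} and $|y|\le\rho(y)$, we get
\[
s^2P(0)=2\pi+O(s^3),\qquad s^2\sum_z|x-z|f(x-z)\le4\pi+O(s^3).
\]
Also $s^2P(0)\gtrsim1$, by counting the lattice points in the unit disc. Dividing gives $\QL(K_s)\le2+O(s^3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geo}]
For $t>0$, Poisson summation gives
\[
u^2\sum_{z\in u\Z^2}e^{-t|z|}=2\pi\sum_{k\in(2\pi/u)\Z^2}\frac{t}{(t^2+|k|^2)^{3/2}} .
\]
Adding twice this identity to its derivative in $t$, at $t=1$, yields
\[
u^2\sum_z(2-|z|)e^{-|z|}=6\pi\sum_k\frac{|k|^2}{(1+|k|^2)^{5/2}}\gtrsim u^3,
\]
where we kept one term with $|k|=2\pi/u$. Divide by $u^2\sum_ze^{-|z|}\lesssim1$.
\end{proof}

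\begin{proof}[Proof of Proposition~\ref{prop:draw}]
Let $n_i(x)=t_i(x)-t_{i-1}(x)$, so that $z_i$ is reported with probability $n_i(x)/2^b$. By~\eqref{eq:thr}, $|n_i(x)-m-NK'(x)(z_i)|\le2$. For distinct locations $x,x'$ at distance $d\ge u$,
\[
n_i(x)\le e^dNK'(x')(z_i)+m+2\le e^dn_i(x')+4-(m-2)(e^d-1)\le e^dn_i(x'),
\]
because $(m-2)u\ge4$. This proves privacy. The probability of $z_i$ is at most $K'(x)(z_i)+(m+2)/2^b$, and all distances are at most $\sqrt2D$. Since $m\ge6$, we have $\sqrt2(m+2)\le2m$, which gives the bound on the loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma=\eta+u^3\le2$. By Theorem~\ref{thm:disc}, we can choose $c_1\le1/\kappa$ so that $s\le c_1\eta^{1/3}$ implies $\QL(K_s)\le2+\eta$. In the first branch of the algorithm, $\sigma\le2\eta$ and $s\ge c_1\eta^{1/3}/2$. In the second, $\sigma\lesssim u^3$ and Proposition~\ref{prop:geo} applies. In both branches, therefore,
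\[
\sigma^{1/3}\lesssim s\le1,\qquad \QL(K')\le2+2\eta-c\sigma .
\]
It follows that $mM\lesssim D^2/(u\sigma^{2/3})$, whereas $2^b\ge2^{C_1}D^3/(u\sigma^{5/3})$. For a large constant $C_1$ we get $mM\le2^b$ and $2mMD/2^b\le c\sigma$. Proposition~\ref{prop:draw} now gives the privacy and the loss.

\emph{Running time.} The binary search evaluates $O(b)$ thresholds. The lattice points that are clamped into $\{z_1,\dots,z_i\}$ fill at most two axis-parallel rectangles, possibly unbounded. The correction in~\eqref{eq:Ks} involves at most four lattice points and the values $P(0)$ and $P(x)$, and the normalizing factor is at least $1/e$. So it suffices to compute, within $2^{-b-O(1)}$, the sum of $e^{-\rho(x-z)}$ over the lattice points $z$ of a rectangle. For $K_{\mathrm{geo}}$, take $\rho(y)=|y|$ and $R=0$.

Let $\ell=b+\log_2(1/s)$, which is polynomial in the input length. Points farther than $C\ell$ from $x$ can be discarded. Partition a neighborhood of the others into $O(\ell^2)$ unit squares. Repeatedly quarter any square whose side exceeds both $s$ and $1/100$ of its distance from $x$. Only $O(1)$ squares of each size are quartered, so $O(\ell^2)$ squares result.

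A final square that has side at most $s$, or that comes within distance $R$ of $x$, contains $O(1)$ lattice points, and we sum these directly. On every other square the summand is
\[
\exp\Big(-\sqrt{(z_1-x_1)^2+(z_2-x_2)^2}\Big).
\]
Consider the complex polydisc about the center of the square, with radius four times its side. There the expression under the root stays in the right half-plane, so the summand is holomorphic and has modulus at most $1$. By Cauchy's estimates, a Taylor polynomial of degree $O(\ell)$ approximates it on the square within $2^{-C\ell}$. This is accurate enough, since only $O(\ell^2/s^2)$ points are involved. The coefficients can be approximated in polynomial time by power series arithmetic, and each monomial is summed over a lattice rectangle by the closed formulas for sums of powers.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Here $\tau=\eta+u+1/D$, and sums over $z$ range over the informative reports. Let $\Omega$ be the square of side $D$ formed by the cells of side $u$ centered at the points of $\cala$. Let $L(y)=e^{-|y|}/2\pi$. For each informative $z$, define
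\[
F_z(y)=\max_{x\in\cala}K(x)(z)\,e^{-|y-x|},\qquad a_z=F_z(z),\qquad
E_z=\int_{\R^2}(|y-z|-2)F_z(y)\,dy .
\]
The function $\ln F_z$ is $1$-Lipschitz, and privacy gives $F_z(x)=K(x)(z)$ for $x\in\cala$. Finally, put $W=\sum_zF_z$ and $\mu=\sum_za_z\delta_z$.

\begin{lemma}\label{lem:ext}
We have $\|W-1_\Omega\|_1\lesssim\tau D^2$ and $\sum_zE_z\lesssim\tau D^2$. Moreover, $L*\mu\lesssim1$ everywhere, and $D^2\lesssim\mu(\R^2)\lesssim D^2$.
\end{lemma}

\begin{proof}
Every point of the plane has mean distance at least $D/5$ from a uniform point of $\cala$. Since $\QL(K)\le4$, the reports that are not informative have total probability at most $20/D\le1/5$.

On the cell of $x$, $F_z$ is within a factor $e^u$ of $K(x)(z)$. Hence, for $y\in\Omega$,
\[
W(y)=1+O(\tau),\qquad \sum_z|y-z|F_z(y)\le e^u(2+2\eta+u)=2+O(\tau).
\]
Let $\cala'$ be a maximal $1$-separated subset of $\cala$. By privacy, $F_z(y)\le e^2\sum_{x\in\cala'}K(x)(z)e^{-|y-x|}$. So for every $y\in\R^2$,
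\[
\sum_z(1+|y-z|)F_z(y)\lesssim\sum_{x\in\cala'}(5+|y-x|)e^{-|y-x|}\lesssim e^{-\operatorname{dist}(y,\Omega)/2}.
\]
The integral of the last function outside $\Omega$ is $O(D)$, and $D\le\tau D^2$. This proves the first two claims, and also that $W\lesssim1$ and $\int W\lesssim D^2$.

Since $F_z(y)\ge a_ze^{-|y-z|}$, we have $2\pi L*\mu\le W$, which gives both upper bounds involving $\mu$. By Markov's inequality, each $x\in\cala$ yields an informative report within distance $8$ with probability at least $1/2-1/5$. Such reports satisfy $a_z\ge e^{-8}K(x)(z)$. So every disc of radius $8$ centered in $\cala$ has $\mu$-mass at least $c$, and $\mu(\R^2)\gtrsim D^2$.
\end{proof}

The next lemma shows that $E_z$ controls how far $F_z$ is from a Laplacian.

\begin{lemma}\label{lem:stab}
Use polar coordinates $(r,\theta)$ centered at $z$. Then $E_z\ge0$, and there is a Lipschitz function $G_z$ on the circle such that $a_z\le G_z\le e^4a_z$ and
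\[
\int_{\R^2}(1+r)\,\big|F_z-e^{-r}G_z(\theta)\big|\,dy\lesssim E_z,\qquad
\int_0^{2\pi}G_z'(\theta)^2\,d\theta\lesssim a_zE_z .
\]
\end{lemma}

\begin{proof}
Let $g=e^rF_z$. Since $\ln F_z$ is $1$-Lipschitz, $g$ is nondecreasing in $r$ and $a_z\le g\le a_ze^{2r}$. Since $\cala$ is finite, $g$ is bounded. Integrating by parts,
\begin{equation}\label{eq:excess}
E_z=\iint(r^2-2r)e^{-r}g\,dr\,d\theta=\iint r^2e^{-r}\,\partial_rg\,dr\,d\theta\ \ge\ 0 .
\end{equation}
Define $G_z(\theta)=\int_1^2g(r,\theta)\,dr$. By monotonicity,
\[
|g(r,\theta)-G_z(\theta)|\le\int_{\min(r,1)}^{\max(r,2)}\partial_rg(t,\theta)\,dt .
\]
Multiply by $(r+r^2)e^{-r}$ and integrate in $r$. The resulting weight of $\partial_rg(t,\theta)$ is the integral of $(r+r^2)e^{-r}$ over $[0,t]$ if $t<1$, over $[0,\infty)$ if $1\le t\le2$, and over $[t,\infty)$ if $t>2$. In each case it is $O(t^2e^{-t})$. Together with~\eqref{eq:excess}, this gives the first estimate.

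The condition $|\nabla\ln F_z|\le1$ reads
\[
\Big(\frac{\partial_rg}{g}-1\Big)^2+\Big(\frac{\partial_\theta g}{rg}\Big)^2\le1 ,
\]
and implies $(\partial_\theta g)^2\le2r^2g\,\partial_rg$ almost everywhere. Hence
\[
G_z'(\theta)^2\le\int_1^2(\partial_\theta g)^2\,dr\lesssim a_z\int_1^2r^2e^{-r}\,\partial_rg\,dr ,
\]
and~\eqref{eq:excess} gives the second estimate.
\end{proof}

Let $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. For a bounded vector field $V$, define
\[
A_\theta V(y)=\int_0^\infty V(y+re_\theta)\,e^{-r}\,dr,\qquad
Q_V(y)=\int_0^{2\pi}\big(|A_\theta V(y)|^2+|A_\theta^2V(y)|^2\big)\,d\theta .
\]
Note that $A_\theta^2V(y)=\int_0^\infty V(y+re_\theta)\,re^{-r}\,dr$. Let $\bar G_z$ be the mean of $G_z$ on the circle.

\begin{lemma}\label{lem:test}
Let $V$ be a smooth bounded vector field with bounded divergence $\lambda$. Then
\[
\Big|\int\lambda W-2\pi\sum_z\bar G_z\,(L*\lambda)(z)\Big|
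\lesssim\|\lambda\|_\infty\,\tau D^2+\Big(\tau D^2\int Q_V\,d\mu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
In polar coordinates centered at $z$, write
\[
F_z=\bar G_ze^{-r}+\Psi_z+(F_z-e^{-r}G_z),\qquad\Psi_z=e^{-r}(G_z-\bar G_z),
\]
and integrate against $\lambda$. The first term gives $2\pi\bar G_z(L*\lambda)(z)$. The third gives $O(\|\lambda\|_\infty E_z)$, by Lemma~\ref{lem:stab}. For the second we integrate by parts. There is no boundary term at $z$, because $\Psi_z$ is bounded. Thus
\[
\int\lambda\Psi_z=-\int V\cdot\nabla\Psi_z
=\int_0^{2\pi}\Big[(G_z-\bar G_z)\,e_\theta\cdot A_\theta^2V(z)-G_z'\,e_\theta^\perp\cdot A_\theta V(z)\Big]d\theta .
\]
By Cauchy--Schwarz, Wirtinger's inequality $\int(G_z-\bar G_z)^2\le\int(G_z')^2$, and Lemma~\ref{lem:stab}, this is $O\big((E_z\,a_zQ_V(z))^{1/2}\big)$. Sum over $z$, and apply Cauchy--Schwarz and Lemma~\ref{lem:ext}.
\end{proof}

We use the Sobolev norms $\|U\|_{(t)}^2=(2\pi)^{-2}\int|\hat U(\xi)|^2(1+|\xi|^2)^t\,d\xi$.

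\begin{lemma}\label{lem:avg}
Let $U\in L^2$ be a smooth bounded vector field with bounded derivatives, and let $\nu\in L^2$. Then
\[
\int Q_U\lesssim\|U\|_{(-1/2)}^2,\qquad
\Big|\int Q_U\,\nu\Big|\lesssim\|U\|_\infty\,\|U\|_{(-1/2)}\,\|\nu\|_{(-1/2)} .
\]
\end{lemma}

\begin{proof}
The operator $A_\theta$ has Fourier multiplier $(1-ie_\theta\cdot\xi)^{-1}$, and
\begin{equation}\label{eq:angle}
\int_0^{2\pi}\frac{d\theta}{1+(e_\theta\cdot\xi)^2}=\frac{2\pi}{\sqrt{1+|\xi|^2}} .
\end{equation}
Let $w_\theta=A_\theta^jU$, where $j\in\{1,2\}$. By Plancherel's theorem and~\eqref{eq:angle}, $\int\|w_\theta\|_2^2\,d\theta\le2\pi\|U\|_{(-1/2)}^2$. This proves the first claim.

We have $|w_\theta|\le\|U\|_\infty$ and $e_\theta\cdot\nabla w_\theta=A_\theta^jU-A_\theta^{j-1}U$. So $p_\theta=|w_\theta|^2$ satisfies
\[
\|p_\theta\|_2+\|e_\theta\cdot\nabla p_\theta\|_2\le5\|U\|_\infty\|w_\theta\|_2 .
\]
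By Plancherel's theorem and Cauchy--Schwarz,
\[
\Big|\int p_\theta\,\nu\Big|\lesssim\|U\|_\infty\|w_\theta\|_2
\Big(\int\frac{|\hat\nu(\xi)|^2}{1+(e_\theta\cdot\xi)^2}\,d\xi\Big)^{1/2}.
\]
Integrate in $\theta$, and use Cauchy--Schwarz and~\eqref{eq:angle} once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We find a scale at which $\mu$ is concentrated, and apply Lemma~\ref{lem:test} to a field that detects this concentration.

\medskip\noindent\emph{Step 1: the scale.}
Let $\Lambda\ge1$ be a large absolute constant, to be fixed in Step 2. Call a half-open dyadic square $q$ \emph{heavy} if $\mu(q)>\Lambda|q|$, where $|q|$ is its area. Let $H(S)$ be the total $\mu$-mass of the heavy squares of side $S$. Since $L*\mu\lesssim1$, unit squares have mass $O(1)$. So for large $\Lambda$ we have $H(S)=0$ for all $S\ge1$.

Let $S_0$ be the largest integer power of $2$ with $\Lambda MS_0^2\le\mu(\R^2)/2$. At most $M$ squares of side $S_0$ carry mass, so those that are not heavy carry at most half of it. By Lemma~\ref{lem:ext}, $H(S_0)\gtrsim D^2$ and $S_0^2\gtrsim D^2/M$.

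Choose a dyadic $S\ge S_0$ that maximizes $S^{5/2}H(S)$, and write $H=H(S)$. Then $S<1$, and
\begin{equation}\label{eq:scale}
H(2^kS)\le2^{-5k/2}H\quad(k\ge0),\qquad
S^3H\ge S_0^3H(S_0)\gtrsim D^5M^{-3/2}.
\end{equation}
It remains to prove that $S^3H\lesssim\tau D^2$.

\medskip\noindent\emph{Step 2: the test field.}
Take the indicator of the $S/4$-neighborhood of the heavy squares of side $S$, and mollify it at radius $S/4$. This gives a smooth function $\chi$ with $0\le\chi\le1$ that equals $1$ on those squares. Its support has area at most $4H/\Lambda$, and $|\partial^\alpha\chi|\lesssim S^{-|\alpha|}$ for $|\alpha|\le5$.

Let $Y(y)=e^{-|y|}/(2\pi|y|)$, which is a probability density. We have $\hat Y=(1+|\xi|^2)^{-1/2}$ and $\hat L=(1+|\xi|^2)^{-3/2}$. Define
\[
V=\nabla(\Delta-2)(Y*\chi),\qquad\lambda=\operatorname{div}V .
\]
Then $\hat\lambda=\big((1+|\xi|^2)^2-1\big)\hat Y\hat\chi$, so $L*\lambda=\chi-L*Y*\chi$. Since $a_z\le\bar G_z\le e^4a_z$ and $Y*L*\mu\lesssim1$,
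\begin{equation}\label{eq:mainterm}
\sum_z\bar G_z(L*\lambda)(z)\ge\int\chi\,d\mu-e^4\int\chi\cdot(Y*L*\mu)\ge H-\frac{CH}{\Lambda}\ge\frac H2 .
\end{equation}
Here $C$ does not depend on $\Lambda$, and we fix $\Lambda\ge2C$.

We claim that, for $|\alpha|\le2$, the fields $U_\alpha=S^{|\alpha|}\partial^\alpha V$ satisfy
\begin{equation}\label{eq:V}
\|U_\alpha\|_\infty\lesssim S^{-2},\qquad\|U_\alpha\|_{(-1/2)}^2\lesssim S^{-3}H .
\end{equation}
For the first bound, use a smooth cutoff at radius $S$ to write $Y=Y_0+Y_1$, with $\|Y_0\|_1\lesssim S$ and $\|\nabla^2Y_1\|_1\lesssim1/S$. Moving two derivatives onto $Y_1$ shows that $\|Y*\partial^\beta\chi\|_\infty\lesssim S^{1-|\beta|}$ for $3\le|\beta|\le5$. This handles $\partial^\alpha\nabla\Delta(Y*\chi)$. The remaining term $2\partial^\alpha\nabla(Y*\chi)$ is $O(S^{-1-|\alpha|})$ directly. For the second bound, the formula for $\hat Y$ and Cauchy--Schwarz give
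\[
\|\partial^\alpha V\|_{(-1/2)}^2\lesssim\|\chi\|_{(|\alpha|+3/2)}^2
\le\|\chi\|_{(|\alpha|+1)}\|\chi\|_{(|\alpha|+2)}\lesssim S^{-2|\alpha|-3}H .
\]

In particular $\|\lambda\|_\infty\lesssim S^{-3}$. By the divergence theorem on $\Omega$ and Lemma~\ref{lem:ext},
\begin{equation}\label{eq:lamW}
\Big|\int\lambda W\Big|\le4D\|V\|_\infty+\|\lambda\|_\infty\|W-1_\Omega\|_1\lesssim S^{-3}\tau D^2 .
\end{equation}

\medskip\noindent\emph{Step 3: decomposing $\mu$.}
For $j\ge0$, let $\mu_j$ be the function equal to $\mu(q)/|q|$ on each dyadic square $q$ of side $2^jS$. Consider the heavy squares of side at least $S$ that are maximal under inclusion, and let $O_k$ be the union of those of side $2^kS$. Their parents are not heavy, so $\mu_k\le4\Lambda$ on $O_k$. Outside $\bigcup_kO_k$ we have $\mu_0\le\Lambda$. Telescoping on each $O_k$, we can therefore write
\[
\mu_0=\beta+\nu,\qquad0\le\beta\le4\Lambda,\qquad
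\nu=\sum_{0\le j<k}\nu_{jk},\qquad\nu_{jk}=(\mu_j-\mu_{j+1})1_{O_k}.
\]
On $O_k$ we have $\mu_j\le4^{k-j}\mu_k\lesssim4^{k-j}$. Since $\mu_{j+1}$ is obtained by averaging $\mu_j$, and $\mu(O_k)\le H(2^kS)$, \eqref{eq:scale} gives
\[
\|\nu_{jk}\|_2^2\le\int_{O_k}\mu_j^2\lesssim4^{k-j}\mu(O_k)\le4^{-j}2^{-k/2}H .
\]
The function $\nu_{jk}$ has mean zero on every dyadic square of side $2^{j+1}S$. By the Poincar\'e inequality on these squares and duality, $\|\nu_{jk}\|_{(-1)}\lesssim2^jS\|\nu_{jk}\|_2$. Hence
\[
\|\nu_{jk}\|_{(-1/2)}^2\le\|\nu_{jk}\|_2\,\|\nu_{jk}\|_{(-1)}\lesssim2^{-j}2^{-k/2}SH .
\]
Taking square roots and summing over $j$ and $k$ gives $\|\nu\|_{(-1/2)}\lesssim(SH)^{1/2}$.

\medskip\noindent\emph{Step 4: conclusion.}
On a square $q$ of side $S$, the Sobolev inequality states that
\[
\sup_q|w|^2\lesssim\sum_{|\alpha|\le2}\frac{S^{2|\alpha|}}{|q|}\int_q|\partial^\alpha w|^2 .
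\]
Apply it to $A_\theta V$ and $A_\theta^2V$, noting that $A_\theta$ commutes with derivatives. With Lemma~\ref{lem:avg}, \eqref{eq:V} and Step 3, this gives
\[
\int Q_V\,d\mu\lesssim\sum_{|\alpha|\le2}\int Q_{U_\alpha}(\beta+\nu)
\lesssim S^{-3}H+S^{-2}(S^{-3}H)^{1/2}(SH)^{1/2}\lesssim S^{-3}H .
\]
Substituting this, \eqref{eq:mainterm} and~\eqref{eq:lamW} in Lemma~\ref{lem:test}, we find
\[
H\lesssim S^{-3}\tau D^2+\big(S^{-3}\tau D^2\cdot H\big)^{1/2}.
\]
Hence $S^3H\lesssim\tau D^2$. By~\eqref{eq:scale}, $D^5M^{-3/2}\lesssim\tau D^2$, that is, $M\gtrsim D^2\tau^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cubic}]
It suffices to show that a loss of at most $2(1+\eta)$, with $0\le\eta\le1$, forces $\eta\gtrsim s^3$. Restrict the mechanism to $\cala$ and truncate it. The loss does not increase, and at most $(D/s+2)^2$ reports remain. Theorem~\ref{thm:many} gives $\eta+u+1/D\gtrsim(1/s+2/D)^{-3}$. Now let $u\to0$ and $D\to\infty$.
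\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $z$ be informative, and let $k$ be the minimum of the integers $2^bK(x)(z)$ over $x\in\cala$. The grid is connected and these integers are not all equal, so some minimizer has a neighbor at which the value is at least $k+1$. Privacy gives $k+1\le e^uk$, whence $k\ge1/(e^u-1)\ge1/(2u)$. Therefore $F_z\gtrsim1/(u2^b)$ throughout $\Omega$.

At least half of $\Omega$ lies at distance $D/4$ or more from $z$. Hence, by Lemma~\ref{lem:stab},
\[
\frac{D^3}{u\,2^b}\lesssim\int_{|y-z|\ge D/4}|y-z|\,F_z(y)\,dy
\lesssim E_z+a_z\int_{D/4}^\infty r^2e^{-r}\,dr\lesssim E_z+\frac{a_z}{D}.
\]
Summing over $z$ and using Lemma~\ref{lem:ext}, we obtain $MD^3/(u2^b)\lesssim\tau D^2+D\lesssim\tau D^2$.
\end{proof}

\end{document}
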